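# A Direct Proof of the Concentration Bound for Probabilistic Programs and Probabilistic Recurrence Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Wang, Sun, Fu, Huang, Goharshady and Chatterjee (2020) is an exponential tail bound for the cost accumulated up to a stopping time. It assumes almost-sure termination, a potential that is bounded below at termination, and a one-step exponential drift inequality. The original proof constructs a supermartingale, establishes its integrability, and applies the Optional Stopping Theorem and Markov's inequality. We prove the same theorem, with the same constant, by iterating one inequality between non-negative numbers. The proof needs no integrability argument, stopped process, martingale theorem or Fatou's lemma. It applies the classical decomposition by the value of a stopping time directly to the tail event.

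## 1 Introduction

This paper gives a simpler proof of the main theorem of Wang et al. [1]. We first recall the setting and the existing proofs, and then state our contributions.

***Probabilistic programs and recurrences.*** A probabilistic loop or a randomized recursive algorithm runs for a random number $T$ of steps and pays a cost $C_n$ at step $n$. Its running time is $C=\sum_{n<T}C_n$. To analyze it, one assigns a potential $X_n$ to the state at step $n$ and checks an inequality that involves a single step.

***The concentration bound.*** Let costs and potentials be adapted, let $X_0$ be constant, and let $\alpha,\beta>1$. Suppose that $T$ is an almost surely finite stopping time, that $X_T\ge K$ for a constant $K\le 0$, and that $\beta^{C_n}\,\mathbb E(\alpha^{X_{n+1}}\mid\mathcal F_n)\le\alpha^{X_n}$ for all $n$. The main theorem of [1, Section 3] states that
$$\Pr(C\ge d)\le\alpha^{X_0-K}\beta^{-d}\qquad\text{for every real } d.$$

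***Previous proofs.*** The proof in [1] bounds $\mathbb E(\beta^C)$ by optional stopping and then uses Markov's inequality. Later work on recurrences follows the same plan [2]. One can instead invoke Ville's maximal inequality [3], which has a short telescoping proof [4, Theorem 2.1]. Both routes have two stages: a reduction to a general theorem on supermartingales, and the proof of that theorem.

***Our contributions.***

1. We prove the theorem in one stage, under its original hypotheses (Theorem 3.1). The only fact about conditional expectation that we use is its defining identity, in the weighted form (E) below.
2. We observe that the same proof needs the drift inequality only before time $T$. Without almost-sure termination, it still bounds $\Pr(T<\infty,\ C\ge d)$ (Corollary 3.2).
3. We recover the tail bounds of [1] for loops and recurrences that satisfy the corresponding one-step conditions (Sections 4 and 5). These sections are applications and play no part in the main proof.

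***Novelty.*** The contribution is a simplification, and its ingredients are known. The exponential weight is the one in [1], rescaled. Decomposing by the value of a stopping time goes back to Kolmogorov's maximal inequality [5]. The split of $\{T\ge n\}$ into $\{T=n\}$ and $\{T>n\}$ appears in textbook proofs of optional stopping [6, Chapter VII, §2]. Here we apply that split to the given time $T$, and replace the weight of the runs that stop at step $n$ by a probability immediately. The expectation of a stopped process is then never needed, and neither is the reduction to a supermartingale theorem.

## 2 Preliminaries

### 2.1 Basics of Probability Theory

We fix a probability space with a filtration $\{\mathcal F_n\}_{n\in\mathbb N_0}$. We write $\mathbb E(Z;A)$ for $\mathbb E(Z\mathbf 1_A)$ and "a.s." for "almost surely".

***Conditional expectation.*** If $Z\ge0$ is a random variable and $W\ge 0$ is $\mathcal F_n$-measurable, then
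$$\mathbb E\big(W\cdot\mathbb E(Z\mid\mathcal F_n)\big)=\mathbb E(W\cdot Z).\tag{E}$$
For an indicator $W$, this is the definition of $\mathbb E(Z\mid\mathcal F_n)$. It extends to simple $W$ by linearity, and to all $W\ge0$ by monotone convergence. Integrability is not required (see also [7, Section 2.3]).

***Stopping times.*** A stopping time is a random variable $T$ with values in $\mathbb N_0\cup\{\infty\}$ such that $\{T=n\}\in\mathcal F_n$ for all $n$. Consequently $\{T>n\}\in\mathcal F_n$.

### 2.2 Termination and Total Cost

On $\{T<\infty\}$, the total cost is $C:=\sum_{n=0}^{T-1}C_n$. Costs and potentials may be negative, unbounded or non-integrable.

As in [1], they may even take the values $\pm\infty$. We then use the conventions $\gamma^{\infty}=\infty$ and $\gamma^{-\infty}=0$ for $\gamma>1$, and $0\cdot\infty=0$. With these, $\beta^C=\prod_{n<T}\beta^{C_n}$ wherever the sum $C$ is defined, so infinite values need no separate treatment.

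## 3 The General Method

The following is the main theorem of [1]. The proof tracks the expected weight $a_n$ of the runs that reach step $n$. A run that stops with cost at least $d$ takes away weight at least $1$, and the runs that continue gain no weight on average.

**Theorem 3.1** (Wang et al. [1]). *Let $\{X_n\}_{n\in\mathbb N_0}$ and $\{C_n\}_{n\in\mathbb N_0}$ be adapted to $\{\mathcal F_n\}$, with $X_0$ constant. Let $T$ be a stopping time and let $\alpha,\beta>1$. Assume that*

- *(C1) $\Pr(T<\infty)=1$;*
- *(C2) $X_T\ge K$ a.s., for a constant $K\le0$;*
- *(C3) $\beta^{C_n}\cdot\mathbb E(\alpha^{X_{n+1}}\mid\mathcal F_n)\le\alpha^{X_n}$ a.s., for every $n\in\mathbb N_0$.*

*Then $\Pr(C\ge d)\le\alpha^{X_0-K}\beta^{-d}$ for every $d\in\mathbb R$.*

*Proof.* Put
$$W_n:=\alpha^{-K}\beta^{-d}\prod_{j<n}\beta^{C_j},\qquad a_n:=\mathbb E\big(W_n\alpha^{X_n};\,T\ge n\big).$$
On $\{T=n,\ C\ge d\}$, condition (C2) gives $W_n\alpha^{X_n}=\alpha^{X_T-K}\beta^{C-d}\ge1$ a.s. Using this in the first term below and (C3) in the second, we get
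$$
\begin{aligned}
a_n&=\mathbb E\big(W_n\alpha^{X_n};\,T=n\big)+\mathbb E\big(W_n\alpha^{X_n};\,T>n\big)\\
&\ge\Pr(T=n,\ C\ge d)+\mathbb E\big(W_{n+1}\,\mathbb E(\alpha^{X_{n+1}}\mid\mathcal F_n);\,T>n\big)\\
&=\Pr(T=n,\ C\ge d)+a_{n+1}.
\end{aligned}\tag{1}
$$
The last equality is (E), since $W_{n+1}\mathbf 1_{\{T>n\}}$ is $\mathcal F_n$-measurable. Iterating (1) and dropping $a_N\ge0$ gives, for every $N$,
$$\alpha^{X_0-K}\beta^{-d}=a_0\ge\Pr(T<N,\ C\ge d).$$
By (C1), the right side tends to $\Pr(C\ge d)$ as $N\to\infty$. ∎

The argument uses less than the theorem assumes.

**Corollary 3.2.** *In Theorem 3.1, replace (C1)–(C3) by the following: for some real $K$, we have $X_T\ge K$ a.s. on $\{T<\infty\}$, and for each $n$ the inequality in (C3) holds a.s. on $\{T>n\}$. Then, for every $d\in\mathbb R$,*
$$\Pr(T<\infty,\ C\ge d)\le\alpha^{X_0-K}\beta^{-d}.$$

*Proof.* These assumptions suffice for (1), and $\Pr(T<N,\ C\ge d)\to\Pr(T<\infty,\ C\ge d)$. ∎

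In the comparisons below, we write out the proof of any martingale theorem that a route cites. We put $Y_n:=W_n\alpha^{X_n}$. Every route needs (E) or its conditional form, a one-step estimate from (C3), and the fact that $Y_T\ge1$ on the tail event. Our proof consists of these, one iteration, and countable additivity.

**Remark 1 (Comparison with [1]).** The original proof also contains the following steps. Steps (b) and (c) lie inside the cited Optional Stopping Theorem [8, Sections 10.9–10.10].

- (a) An induction shows that each $Y_n$ is integrable, so that $\{Y_n\}$ is a supermartingale.
- (b) The stopped process $\{Y_{\min(n,T)}\}$ is shown to be a supermartingale.
- (c) Fatou's lemma gives $\mathbb E(Y_T)\le Y_0$.
- (d) The intermediate bound $\mathbb E(\beta^C)\le\alpha^{X_0-K}$ is deduced and passed to Markov's inequality.

The single iteration of (1) replaces all four. The moment bound in (d) remains available. Take $d=0$ and bound the first term of (1) below by $\mathbb E(\beta^C;T=n)$. Iteration and monotone convergence then give $\mathbb E(\beta^C)\le\alpha^{X_0-K}$.

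**Remark 2 (Comparison with Ville's inequality).** Ville's inequality states that a non-negative supermartingale $\{M_n\}$ with $M_0=1$ satisfies $\Pr(\exists n:M_n\ge b)\le1/b$ for $b>0$. To use it, one verifies that $\{Y_n\}$ is a supermartingale as in (a), and encloses the tail event in a crossing event.

The telescoping proof in [4, Theorem 2.1] then introduces a second stopping time, the first crossing time. It expands the stopped process into increments, takes their expectations, and splits the stopped value according to whether a crossing has occurred. The classical first-crossing proof runs a recursion like (1) for that second stopping time. Our proof runs the recursion for $T$ itself, so the supermartingale verification, the second stopping time and the comparison of events all disappear.

**Remark 3 (The theorem contains Ville's inequality).** Quoting Ville's inequality would only move the work elsewhere, because Theorem 3.1 implies it. Let $\tau$ be the first $n$ with $M_n\ge b$. Fix $N$ and $\varepsilon>0$, and put $\sigma:=\min(\tau,N)$. Take $\alpha=\beta=e$, $K=0$, $T=\sigma+1$, and
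$$X_n:=\ln(M_n+\varepsilon)\,\mathbf 1_{\{n\le\sigma\}},\qquad C_n:=X_n\mathbf 1_{\{n=\sigma\}}.$$
Then $T$ is bounded and $X_T=0$. Condition (C3) is the supermartingale inequality on $\{n<\sigma\}$, and an equality on $\{n\ge\sigma\}$. Since $C=\ln(M_\sigma+\varepsilon)$, the theorem with $d=\ln b$ gives $\Pr(\tau\le N)\le(1+\varepsilon)/b$. Now let $\varepsilon\to0$ and $N\to\infty$.

## 4 Concentration Bounds for Probabilistic Programs

Consider a loop with a Borel guard $G$, a Borel update function $F$, and a fixed initial valuation $\nu_0\in G$. The samples $\mu_0,\mu_1,\dots$ are independent and have a common discrete distribution $\Upsilon$. We set $\nu_{m+1}=F(\nu_m,\mu_m)$ if $\nu_m\in G$, and $\nu_{m+1}=\nu_m$ otherwise. The number of iterations is $T:=\inf\{m:\nu_m\notin G\}$.

**Corollary 4.1.** *Let $\alpha,\beta>1$ and $K\le0$. Let $\eta$ be a real Borel function on valuations such that, for every $\nu\in G$,*

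- *(A1) $\eta(\nu)\ge K$;*
- *(A2) $\eta(F(\nu,\mu))\ge K$ for every $\mu$ in the support of $\Upsilon$;*
- *(A3) $\beta\sum_\mu\Upsilon(\mu)\,\alpha^{\eta(F(\nu,\mu))}\le\alpha^{\eta(\nu)}$.*

*Then $\Pr(T\ge n)\le\alpha^{\eta(\nu_0)-K}\beta^{-n}$ for all $n\in\mathbb N_0$. In particular, $T$ is a.s. finite.*

*Proof.* Let $\mathcal F_m$ be generated by $\mu_0,\dots,\mu_{m-1}$, and put $X_m:=\eta(\nu_m)$ and $C_m:=1$. By (A1) and (A2), $X_m\ge K$ a.s. for all $m$. On $\{T>m\}$ we have $\nu_m\in G$, so (A3) and the independence of $\mu_m$ from $\mathcal F_m$ give (C3) there. Apply Corollary 3.2 with $d=n$ to the stopping time $\min(T,n)$. Its total cost is at least $n$ exactly when $T\ge n$. ∎

**Remark 4 (Comparison with [1]).** In [1, Section 4], almost-sure termination is a hypothesis of this result. For unit costs, bounds of this kind without that hypothesis are already known in drift analysis [9], [10, Theorem 2(iii)].

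## 5 Concentration Bounds for Probabilistic Recurrences

Consider the recurrence
$$\mathcal T(n)=a(n)+\sum_{i=1}^{\ell}\mathcal T(h_i(n))\quad(n\ge2),\qquad\mathcal T(0)=\mathcal T(1)=0.$$
Here $a(n)\ge0$ is deterministic, and the random sizes $h_i(n)\in\mathbb N_0$ sum to at most $n-1$. Each call draws its vector of sizes with fresh randomness.

**Corollary 5.1** ([1, Section 5.2]). *Let $n^*\ge1$, $\alpha>1$ and $f:\mathbb N_0\to[0,\infty)$ satisfy*
$$\alpha^{a(n)}\,\mathbb E\big(\alpha^{\sum_i f(h_i(n))}\big)\le\alpha^{f(n)}\qquad(2\le n\le n^*).\tag{2}$$
*Then $\Pr(\mathcal T(n^*)\ge\kappa)\le\alpha^{f(n^*)-\kappa}$ for every $\kappa\in\mathbb R$.*

*Proof.* We use the stack model of [1]. The stack initially holds $n^*$. Each step removes the top entry $n$. If $n\ge2$, the step costs $a(n)$ and pushes $h_1(n),\dots,h_\ell(n)$. Otherwise it costs nothing. An empty stack stays empty at no cost.

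Let $\mathcal F_m$ be generated by the stacks up to time $m$. Let $X_m$ be the sum of $f$ over the stack at time $m$, let $C_m$ be the cost of the next step, and let $T$ be the first time the stack is empty. Then $C=\mathcal T(n^*)$ and $X_T=0$. The time $T$ is bounded, since the recursion tree has depth at most $n^*$ and branching at most $\ell$.

Take $\beta=\alpha$ and $K=0$. If the top entry is $n\ge2$, then (C3) is (2) multiplied by $\alpha^{X_m-f(n)}$. In all other cases, $C_m=0$ and $X_{m+1}\le X_m$. Theorem 3.1 now gives the bound. ∎

## 6 Related Works

***Previous results on programs and recurrences.*** Karp [11] gave general tail bounds for probabilistic recurrences. Sun et al. [2] automated the exponential method for recurrences, and proved their underlying theorem by optional stopping. Wang et al. [12] bound assertion-violation probabilities, including running-time tails, by pre-fixed points. That approach is formulated for probabilistic transition systems. It identifies the violation probability with a least fixed point and then applies the Knaster–Tarski theorem.

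***Previous results on drift and maximal inequalities.*** Hajek [9] and Lehre and Witt [10] iterate exponential drift inequalities to bound hitting times. There the event $\{T>n\}$ is decided at a fixed time, whereas $\{C\ge d\}$ need not be decided at any fixed time. Wang and Ramdas [7] treat non-integrable supermartingales. Their Theorem 4.4 makes step (a) of Remark 1 unnecessary, but its proof uses an extended optional stopping theorem and Markov's inequality. The identity of de la Peña et al. [4] also measures the slack in Ville's inequality, which our proof discards.

***Key conceptual difference.*** The proofs in [1, 2, 4] first control the expectation of a stopped process and then convert it to a probability. Inequality (1) makes that conversion at each step, so only probabilities of disjoint events have to be summed.

## 7 Conclusion and Future Work

Under (C1)–(C3), the concentration bound of [1] follows from the single recursion $a_n\ge\Pr(T=n,\ C\ge d)+a_{n+1}$. The argument uses only non-negative integrals and has no integrability side conditions. A natural next step is to formalize it in a proof assistant, as a basis for certifying synthesized tail bounds.
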